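# StrideSort: Optimal Sorting with an Opaque Static Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Index2Sort turns a static index with construction time $nC(n)$ and query time $Q(n)$ into a sorting algorithm with expected time $O(nC(n)+nQ(n))$. We determine the optimal cost of such a reduction, up to absolute constants, for all nondecreasing $C,Q\ge1$. Our algorithm, StrideSort, runs in expected time $O(nF(n))$ for an explicit function $F(n)\le Q(n)+\log C(n)+1$, and uses $O(\log\log n)$ random bits. We prove that every reduction using only comparisons and the index needs $\Omega(nF(n))$ expected time. For example, constant query time and $C(n)=\log n$ give $\Theta(n\log^*n)$. We also determine the optimal worst-case cost, which is $\Theta(n\log\log n)$ when $C=Q=1$. Within this model, the additional term in the worst-case bound of Index2Sort therefore cannot be removed. This answers a question raised in that work.

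## 1 Introduction

Learned indexes (Kraska et al., 2018) locate a key in a sorted array with the help of a fitted model, and under distributional assumptions they can do so in constant expected time (Croquevielle et al., 2025). Index2Sort (Anonymous) transfers such guarantees to sorting without looking inside the index. It sorts a random half of the input, indexes that half, and distributes the other half by rank queries. Its main theorem bounds the expected time by $O(nC(n)+nQ(n))$.

This transfer has two losses. First, the construction cost is paid in full, so an index with constant query time and $n\log n$ training time gives no gain over MergeSort. Second, the worst-case bound has an extra term $R(n)$, the time needed to sort a bucket of $n$ keys by another method. Whether that term can be eliminated was left open. Exponential search trees (Andersson, 1996) tolerate polynomial construction time and are deterministic, but they make $\Theta(\log\log n)$ queries per key.

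It is not obvious which of these losses are necessary. One rank query can return $\log n$ bits, so counting outcomes gives only a linear lower bound when $Q=1$. An index can also be reused, which prevents us from charging its construction to any one query.

We thus ask two questions. (1) What is the best expected sorting time obtainable from given costs $C$ and $Q$? (2) What is the best worst-case time? We answer both. Our contributions are:

- **A faster reduction.** StrideSort takes $O(nF(n))$ expected time. This is always $O(nQ(n)+n\log C(n))$ and can be much smaller. A seed of $O(\log\log n)$ bits replaces the random shuffle.
- **Optimality for every cost profile.** Every randomized reduction has expected cost $\Omega(nF(n))$. No regularity beyond monotonicity is required of $C$ and $Q$.
- **The optimal worst-case cost.** The deterministic complexity is $\Theta(nG(n))$ for a second explicit function $G$. For constant query time, exponential search trees are optimal even if construction is linear and all keys are available in advance.
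- **Distributional guarantees.** The bound $O(nQ(n)+n\log C(n))$ persists when the index is fast only on random data. In that setting the logarithm is in general necessary.

Section 2 defines the model and the two cost functions. Section 3 gives the algorithm and the theorems. Sections 4–6 discuss related work and limitations, and conclude. Appendix A contains the proofs.

## 2 Preliminaries

**Sorting and Indexing.** The input is an array $\boldsymbol x$ of $n\ge2$ real keys, possibly with duplicates. An index is built on a sorted array. Given a key, it returns its *rank*, the number of smaller entries. On $m$ entries, construction costs $B(m)=mC(m)$ and a query costs $Q(m)$.

The functions $C,Q\ge1$ are nondecreasing, and their arguments are rounded down. A one-key index is a comparison, so we set $C(1)=Q(1)=1$. Logarithms have base two.

**Reductions.** An *opaque-box reduction* accesses keys through three operations:

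1. comparing two input keys, at cost $1$;
2. building an index on an array of $m$ input keys, which must be sorted, at cost $B(m)$;
3. querying an input key in an existing index of length $m$, at cost $Q(m)$.

It observes only the answers, and its output must always be correct. It may be adaptive and randomized, and may keep any number of indexes. Index2Sort is such a reduction.

Our lower bounds charge only for these operations. Our upper bounds count all RAM operations. They assume that $C$, $Q$ and logarithms can be evaluated in constant time, so the parameters below can be found by linear scans.

**The Price of a Bit.** A query to an index of length $k$ yields at most $\log(k+1)$ bits. With a construction budget $s\ge1$, the lowest price per bit is

$$P(s)=\min\left\{\frac{Q(k)}{\log(k+1)}: k\ge1,\ B(k)\le s\right\}.$$

This function is nonincreasing and at most $1$. Starting from $n_0=n$, define

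$$m_i=\max\{m\in\mathbb N:B(m)\le n_i\},\qquad n_{i+1}=\frac{n_i}{m_i+1},$$

and stop at the first $L$ with $n_L\le1$. Thus $n_{i+1}$ is the bucket size left by the largest index that $n_i$ keys can pay for. From $B(m_i)\le n_i<B(m_i+1)$ and $m_i\le n_i$ we get

$$C(m_i)/2\le n_{i+1}<C(m_i+1),\qquad n_L>1/2.\tag{1}$$

The two cost functions are

$$F(n)=\sum_{i<L}P(n_i)\log(m_i+1),\qquad G(n)=\int_0^{\log n}P(2^t)\,dt.$$

Write $C^{(r)}$ for the $r$-fold iterate of $C$, with $C^{(0)}(n)=n$.

**Fact 2.1.** *For every $r\ge0$,*

$$L\le F(n)\le\sum_{i<r}Q\big(C^{(i)}(n)\big)+\log C^{(r)}(n)+1.$$

*Moreover, $1\le G(n)\le1+2\log C(n)+2Q(n)\ln\log n$.*

*Proof.* The $i$-th term of $F$ lies between $1$ and $\min\{Q(n_i),\log(n_i/n_{i+1})\}$. If $m_i+1\le n_i$, then (1) gives $n_{i+1}<C(n_i)$. Otherwise $n_{i+1}<1$. Hence $n_i\le C^{(i)}(n)$. Bound the first $r$ terms by $Q(n_i)$ and telescope the rest, using $n_L>1/2$.

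For $G$, note that $P(2^t)=1$ when $t<1$. When $\max\{1,2\log C(n)\}\le t\le\log n$, the choice $k=\lfloor2^{t/2}\rfloor$ gives $P(2^t)\le2Q(n)/t$. Integrating proves the bound. □

## 3 Method: StrideSort

Section 3.1 describes the algorithm, Section 3.2 states the theorems, and Section 3.3 evaluates them for representative costs.

### 3.1 Algorithm of StrideSort

StrideSort keeps the outer structure of Index2Sort: it repeatedly enlarges a sorted sample by bucketing new keys. It also keeps that algorithm's two kinds of buckets. A *point bucket* holds keys equal to a sample value. A *range bucket* holds keys strictly between consecutive sample values, or beyond an extreme one. We change how the sample is indexed and how it is chosen.

**Stride Trees.** A node with *stride* $\sigma$ takes every $\sigma$-th entry of a sorted segment as a splitter. The remaining entries form subsegments of length less than $\sigma$. If $r$ splitters are smaller than a query, then its rank is $r\sigma$ plus its rank in the subsegment following those splitters.

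A *uniform tree* with parameter $k$ on $a$ keys uses the successive strides $(k+1)^{h-1},\dots,k+1,1$, where $h=\lceil\log_{k+1}(a+1)\rceil$. Every node has at most $k$ splitters and stores them in an opaque index.

The *layered index* on fewer than $n$ keys has levels $0,\dots,L-1$. Level $i$ uses stride $\lceil n_{i+1}\rceil$. Each of its nodes stores its splitters in a uniform tree whose parameter $k_i$ attains the minimum in $P(n_i)$.

**Samples.** Let $\ell=\lceil\log n\rceil$ and $J=\lceil\log\ell\rceil$. For a position $0\le i<n$, let $f_i$ be the polynomial whose coefficients are the binary digits of $i$. Draw $\alpha,\beta,\zeta$ independently and uniformly from $\mathrm{GF}(2^{3J})$. Let $U_j$ be the set of positions $i$ for which the first $j$ bits of $\alpha f_i(\zeta)+\beta$ are zero. These sets are nested, and $U_0$ contains every position. Inputs of constant size are sorted directly.

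**Algorithm 1: StrideSort**

```
choose the samples U_0 ⊇ U_1 ⊇ ... ⊇ U_J
u' ← MergeSort(keys in U_J)
for j = J−1, ..., 0 with U_j ≠ U_{j+1}:
    build the layered index on u'
    query each key in U_j \ U_{j+1} and put it in its point or range bucket
    MergeSort each range bucket
    merge the buckets into u'
return u'
```

### 3.2 Theorems on Complexity

**Main Theorem.** We begin with indexes whose guarantees hold for every sorted array and every query. This is the hypothesis of the main theorem of Index2Sort.

**Theorem 3.1.** *Suppose an index on $m$ keys is built in $O(mC(m))$ expected time and answers a query in $O(Q(m))$ expected time. Then StrideSort sorts any $n$ keys in $O(nF(n))$ expected time, using $O(\log\log n)$ random bits of its own. In particular, its expected time is $O(nQ(n)+n\log C(n))$.*

The strides make each level of the layered index cost linear time to build. A query pays one term of $F(n)$ per level. The range buckets cost $O(n)$ in expectation, and a second-moment bound is enough to show this. The proof is in Appendix A.1.

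**Optimality.** No other use of the index does better by more than a constant factor.

**Theorem 3.2.** *For all $C$, $Q$ and $n\ge2$, every randomized opaque-box reduction has expected cost at least $nF(n)/17$ on $n$ distinct keys in uniformly random order.*

The proof, in Appendix A.2, represents keys as random bit strings and assigns a value to each bit position. Consider a query to an index of length $m$. Bits that locate a key more finely than a group of about $C(m)$ keys are charged to construction. The other revealed bits have expected value $O(Q(m))$.

**Distributional Assumptions and Approximate Ranks.** A learned index may be fast only on random samples, and the splitters of a stride tree need not have that distribution. A single sparse sample still gives a logarithmic dependence on $C$.

**Theorem 3.3.** *Let the input be random. Suppose that, for every fixed set $S$ of $m$ positions and every position $i\notin S$:*

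1. *building an index on the sorted keys of $S$ takes $O(mC(m))$ expected time;*
2. *querying $x_i$ takes $O(Q(m))$ expected time and returns a rank with error at most $\varepsilon$.*

*Then the input can be sorted in expected time $O(nQ(n)+n\log C(n)+n\log(\varepsilon+1))$.*

The hypothesis covers the i.i.d., distribution-shift and approximate-rank settings of Index2Sort (its Theorems 3.2–3.4). In each, $C$ is replaced by $\log C$. For constant query time and polylogarithmic or polynomial $C$, the next theorem shows that this is tight.

**Theorem 3.4.** *For every $C$, there is an exact index with construction charge $mC(m)$ and data-dependent query charges such that, on i.i.d. uniform keys:*

1. *the hypothesis of Theorem 3.3 holds with $Q=1$;*
2. *every opaque-box reduction has expected cost $\Omega(n\log\min\{n,C(\sqrt n)\})$.*

Both proofs are in Appendix A.3.

**Worst-Case Complexity.** Without randomness, the optimum is governed by $G$.

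**Theorem 3.5.** *For all $C$, $Q$ and $n\ge2$:*

1. *if the index guarantees hold in the worst case, a deterministic reduction sorts in $O(nG(n))$ worst-case time;*
2. *every opaque-box reduction has worst-case cost at least $nG(n)/200$.*

Part 1 is an offline form of Andersson's exponential search tree, with node indexes chosen according to $P$. The main content is part 2. Its adversary sends a queried key to the first region in which the queried index has no entry. Forcing keys into $K$ regions then requires indexes of total length $\Omega(K^2)$. The proof is in Appendix A.4.

For $C=Q=1$ we have $G(n)=\Theta(\log\log n)$. Hence no opaque-box reduction has worst-case time $O(nC(n)+nQ(n))$ in general. Alternating the steps of our two algorithms attains the optimal expected and worst-case bounds at once.

**Corollary 3.6.** *If a reduction uses at most $r$ random bits and has expected cost at most $T$ on every input, then $2^rT\ge nG(n)/200$. For $C=Q=1$, linear expected cost thus requires $r\ge\log\log\log n-O(1)$.*

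*Proof.* Try all seeds, stopping each run before its cost exceeds $T$. Some run finishes. This is a deterministic reduction of cost at most $2^rT$. □

### 3.3 Derived Computational Guarantees

Table 1 lists costs per key, with $c>0$ fixed. In every row, the largest index affordable with budget $s$ has length $s^{\Theta(1)}$, and $P(s)=\Theta(Q(s)/\log s)$ for large $s$. Consequently $F(n)=\Theta(\sum_{i<L}Q(n_i))$, and the entries follow from (1) and direct integration.

| $C(n)$ | $Q(n)$ | Index2Sort, expected | Optimal expected, $F$ | Optimal worst case, $G$ |
|---|---|---|---|---|
| $1$ | $1$ | $1$ | $1$ | $\log\log n$ |
| $\log^c n$ | $1$ | $\log^c n$ | $\log^*n$ | $\log\log n$ |
| $2^{\sqrt{\log n}}$ | $1$ | $2^{\sqrt{\log n}}$ | $\log\log\log n$ | $\log\log n$ |
| $n^c$ | $1$ | $n^c$ | $\log\log n$ | $\log\log n$ |
| $1$ | $\log\log n$ | $\log\log n$ | $\log\log n$ | $(\log\log n)^2$ |
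| $\log^c n$ | $\log\log n$ | $\log^c n$ | $\log\log n$ | $(\log\log n)^2$ |

*Table 1: Time per key. The last two columns are tight up to constant factors.*

Exponential search trees give the last column in each row. In rows 2, 3 and 6, StrideSort is therefore asymptotically faster than both earlier reductions. Row 4 shows that randomization does not improve on exponential search trees when $C(n)=n^c$ and $Q=1$.

## 4 Related Work

### 4.1 Sorting through Indexes

Learned sorting was developed experimentally by Kristo et al. (2020), among others. Sato & Matsui (2024) and Zeighami & Shahabi (2024) proved expected-time guarantees for particular designs. Index2Sort, the work closest to ours, gave an index-independent reduction with an analysis based on Samplesort (Frazer & McKellar, 1970).

The other close predecessor is the exponential search tree (Andersson, 1996; Andersson & Thorup, 2007). For polynomial construction time, its cost per key satisfies $t(n)\le t(n^{1-\eta})+O(Q(n))$ for some constant $\eta>0$. Turkcan (2026) also reduces sorting to rank queries by indexing the boundaries of splitting buffers, as part of an algorithm for sorting $X+Y$.

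Our upper bounds use familiar ingredients. Indexing a sparse set of representatives goes back at least to Willard (1983), and iterated sampling gives $\log^*n$ bounds in geometry (Seidel, 1991). Our samples come from a standard almost pairwise independent family (Carter & Wegman, 1979; Alon et al., 1992). Karloff & Raghavan (1993) studied Quicksort with short seeds. What we add is a schedule for arbitrary $C$ and $Q$, and the proof that it is optimal.

### 4.2 Lower Bounds

Bentley & Saxe (1980) and Mehlhorn (1981) proved lower bounds for transformations of static structures into dynamic ones. Wang et al. (2026) treat ordered queries in a merge-stack model. Hu et al. (2026) prove an $\Omega(\log\log n)$ cell-probe bound for deterministic linear-space dictionaries. These results concern online operations. The dictionary bound, for instance, holds over a polynomial universe, where radix sort takes linear time. Our bounds are for an oracle model, but they allow the keys to be processed offline in any order.

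Adversaries that move keys down a binary tree appear in Atallah & Kosaraju (1981) and Brodal et al. (1996). Appendix A.4 adapts this idea to a tree of unbounded degree, in which construction costs limit the branching. We know of no earlier matching lower bounds for reductions from sorting to static rank queries.

## 5 Limitations and Future Work

The lower bounds apply to opaque-box reductions. They do not constrain algorithms that do arithmetic on keys or exploit the internals of an index. They also assume that building an index costs at least one unit per entry.

For $C=Q=1$, the number of random bits needed for linear expected time lies between $\log\log\log n-O(1)$ and $O(\log\log n)$. We have not closed this gap. We report no experiments, and the constants are not optimized.

## 6 Conclusion

Sorting through an opaque static index costs $\Theta(nF(n))$ in expectation and $\Theta(nG(n))$ in the worst case. The linear dependence of Index2Sort on $C(n)$ can be reduced to at most a logarithmic one. Its gap between expected and worst-case time can be narrowed but, in general, not closed.

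## A Proofs

The lower bounds share the following conventions. Input keys are distinct. We fix the random bits of the reduction, since it suffices to prove each bound for every such choice. A comparison is treated as a query to a one-key index with no construction charge. For an index of length $m$, we write $S$ for its set of keys, so $|S|\le m$.

The total cost is denoted by $T$. Every key must be named by some operation, and each operation costs at least half the number of keys it names. Hence $T\ge n/2$.

### A.1 Proof of Theorem 3.1

Answers are exact, so the sequence of index calls depends only on the input and the seed. By linearity of expectation, we may charge each call its expected cost.

**Lemma A.1.** *A uniform tree with parameter $k$ on $a$ keys has construction time $O(aC(k))$ and query time $O(Q(k)\lceil\log_{k+1}(a+1)\rceil)$. The layered index on $a<n$ keys has construction time $O(aF(n))$ and query time $O(F(n))$.*

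*Proof.* In a uniform tree, each entry is a splitter in exactly one node, each node has at most $k$ splitters, and a query visits one node per level. This proves the first statement.

In the layered index, every segment at level $i$ has fewer than $n_i$ entries. This holds at level $0$, and it is preserved because $\lceil n_{i+1}\rceil-1<n_{i+1}$. A node at level $i$ therefore has fewer than $n_i/n_{i+1}=m_i+1$ splitters. The last stride is $1$, so no entries remain after level $L-1$.

Level $i$ has at most $a/n_{i+1}$ splitters in total. Since $k_i\le m_i$, (1) gives $C(k_i)\le2n_{i+1}$. The level thus costs $O(a)$ to build, and there are $L\le F(n)$ levels. A query at level $i$ costs a constant times

$$Q(k_i)\left\lceil\frac{\log(m_i+1)}{\log(k_i+1)}\right\rceil\le2P(n_i)\log(m_i+1).$$

Summing over $i$ gives $O(F(n))$. □

**Lemma A.2.** *For any fixed set $A$ of $g\ge1$ positions and any $j\le J$,*

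$$\Pr[A\cap U_j=\varnothing]\le2^j/g+2^j/\ell^2.$$

*Proof.* Each position belongs to $U_j$ with probability $\rho=2^{-j}$. For $i\ne i'$, the polynomial $f_i-f_{i'}$ is nonzero and has degree less than $\ell$. It vanishes at $\zeta$ with probability at most $\ell/2^{3J}\le\ell^{-2}$. Given any other $\zeta$, the two hash values are independent and uniform.

The covariance of the two membership indicators is therefore at most $\rho\ell^{-2}$. So $|A\cap U_j|$ has mean $g\rho$ and variance at most $g\rho+g^2\rho\ell^{-2}$. Apply Chebyshev's inequality. □

*Proof of Theorem 3.1.* By induction, the array $\boldsymbol u'$ holds the keys of $U_j$ in sorted order after round $j$. The output is therefore correct.

The seed has $9J$ bits. The field and its multiplication table can be prepared in time polylogarithmic in $n$. The identity $f_{2i+e}(\zeta)=\zeta f_i(\zeta)+e$, for $e\in\{0,1\}$, then gives all hash values in $O(n)$ time.

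Sorting $U_J$ takes $O(n2^{-J}\log n)=O(n)$ expected time. An index is built only if $U_{j+1}\ne U_j$, so it has fewer than $n$ keys. Since $\mathbb E\sum_j|U_j|\le2n$, Lemma A.1 bounds all remaining work, apart from sorting range buckets, by $O(nF(n))$ in expectation.

Order the positions by key, breaking ties by position. Fix $i$ and $j$. Let $g^+$ count the consecutive positions after $i$ in this order that lie outside $U_{j+1}$, and define $g^-$ symmetrically. A range bucket containing $i$ in round $j$ has at most $1+g^++g^-$ keys. The share of its sorting cost assigned to $i$ is thus $O(\log(1+g^+)+\log(1+g^-))$.

For an integer $g\ge0$, we have $\log(1+g)\le|\{t\in\mathbb Z_{\ge0}:2^t\le g\}|$. Lemma A.2 gives

$$\mathbb E\big[\mathbf 1_{i\in U_j}\log(1+g^\pm)\big]\le\sum_{t=0}^{\ell-1}\min\left\{2^{-j},\,2^{j+1-t}+\frac{2^{j+1}}{\ell^2}\right\}\le\frac{2j+3}{2^j}+\frac{2^{j+1}}{\ell}.$$

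The sum over $j<J$ is at most $14$. Range buckets therefore cost $O(n)$ in expectation. The last claim of the theorem is Fact 2.1 with $r=1$. □

### A.2 Proof of Theorem 3.2

Define $p(t)=P(n_i)$ for $\log n_{i+1}<t\le\log n_i$, and $p(t)=0$ for $t>\log n$. Then $p$ is nonincreasing, is at most $1$, and has total integral $F(n)$.

**Lemma A.3.** *For every $m\ge1$,* $\displaystyle\int_{\log C(m)}^{\log B(m)}p(t)\,dt\le2Q(m)$.

*Proof.* If $B(m)>n_i$, then $m\ge m_i+1$, so $C(m)>n_{i+1}$ by (1). The open interval $(C(m),B(m))$ therefore cannot contain both $n_i$ and $n_{i+1}$. Hence it meets at most two of the intervals $(n_{i+1},n_i]$.

Its overlap with the $i$-th has logarithmic length at most $\log(k+1)$, where $k=\min\{m,m_i\}$. Since $B(k)\le n_i$, that overlap contributes at most $P(n_i)\log(k+1)\le Q(k)\le Q(m)$. □

**Exposing Bits.** Let the keys be independent and uniform in $[0,1]$, viewed as infinite bit strings. Their order is uniformly random. We maintain an *exposed prefix* of each key, initially empty. Two keys are *separated* if neither exposed prefix is a prefix of the other.

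We expose bits so that all answers so far are determined by the exposed prefixes. Each decision to expose a bit depends only on earlier exposed bits, so unexposed bits remain independent and fair. Two unseparated keys can then occur in either order with positive conditional probability. It follows that the keys of every constructed index are pairwise separated, as are all keys at termination.

A query with $x\in S$ needs no exposure. A query with $x\notin S$ is handled in two phases.

1. While the exposed prefix of $x$ is a proper prefix of that of some key in $S$, expose the next bit of $x$.
2. At most one $y\in S$ now remains unseparated from $x$, since the prefixes of two such keys would both be prefixes of $x$. Until $x$ and $y$ are separated, expose the next bit of $y$, together with the next bit of $x$ if their prefixes are equal.

Afterwards the rank of $x$ is determined. Condition on the history before the query. Phase 1 exposes an $r$-th bit with probability at most $m2^{-(r-1)}$. Each round of phase 2 exposes at most two bits and ends the phase with probability $1/2$, so phase 2 exposes at most four bits in expectation.

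*Proof of Theorem 3.2.* We may assume $\mathbb ET<\infty$. Put $h=\lfloor\log n\rfloor$. A bit at position $d\le h$ has *value*

$$\pi_d=\int_{\log n-d}^{\log n-d+1}p(t)\,dt\le1,$$

and later bits have value zero. By (1), $\sum_d\pi_d\ge F(n)-2$. At termination, at most $2^{d-1}$ keys have an exposed prefix shorter than $d$. The total exposed value $V$ therefore satisfies

$$V\ge\sum_{d\le h}\pi_d\,(n-2^{d-1})\ge n(F(n)-3).\tag{2}$$

We divide the bits exposed by a query to an index of length $m$ into three classes.

*Excess bits* are those of phase 2 and those of phase 1 after its first $\lfloor\log m\rfloor$. Their conditional expected number is at most $4+2m/2^{\lfloor\log m\rfloor}\le8$. A comparison exposes only excess bits.

*Shallow bits* are the remaining bits whose position $d$ satisfies $n2^{-d}\ge C(m)$. They correspond to at most $\log m$ disjoint unit intervals above $\log C(m)$. Since $p$ is nonincreasing, Lemma A.3 bounds their total value by $2Q(m)$.

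*Deep bits* are all the others. We bound their value over the whole run. For a string $z$ of length less than $h$, let $N_z$ be the number of keys starting with $z$, and let $\mu_z=n2^{-|z|}$ be its mean. Mark $z$ if it is a prefix of a key in some constructed index whose length $m$ satisfies $\mu_z<2C(m)$.

Each entry of an index of length $m$ marks strings of total mean at most $4C(m)$, by a geometric sum. Hence $\sum_{z\text{ marked}}\mu_z\le4T_B$, where $T_B$ is the total construction cost.

If a deep bit of $x$ has position $d\le h$, the first $d-1$ bits of $x$ form a marked string. Each bit is exposed only once, so the deep bits have total value at most

$$\sum_{z\text{ marked}}N_z\le8T_B+\sum_{|z|<h}(N_z-2\mu_z)_+.$$

We have $(N_z-2\mu_z)_+\le(N_z-\mu_z)^2/(4\mu_z)$ and $\operatorname{Var}N_z\le\mu_z$. There are fewer than $n$ strings $z$, so the last sum has expectation at most $n/4$.

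Adding the three classes, and using $8+2Q(m)\le10Q(m)$, gives $\mathbb EV\le10\,\mathbb ET+n/4$. With (2) and $T\ge n/2$, we obtain

$$nF(n)\le10\,\mathbb ET+13n/4\le17\,\mathbb ET.\qquad\square$$

### A.3 Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Let $m=\lfloor n/(2C(n))\rfloor$. If $m=0$, then $n<2C(n)$ and MergeSort meets the bound.

Otherwise choose $m$ positions uniformly at random, sort their keys recursively, and index them. Query the other keys and correct their ranks by exponential search. Distribute them into point and range buckets, sort the range buckets with MergeSort, and merge.

The sample is independent of the input, and every subset of positions inherits the hypothesis. Construction takes $O(mC(m))=O(n)$ expected time. Queries and corrections take $O(nQ(n)+n\log(\varepsilon+1))$.

For an unsampled key, define $g^\pm$ as in Appendix A.1, relative to this sample. Conditional on the key being unsampled, $\Pr[g^\pm\ge g]\le(1-m/n)^g$. Hence $\mathbb Eg^\pm\le n/m\le4C(n)$. By Jensen's inequality, the range buckets cost $O(n\log(1+8C(n)))$ in expectation. Since $m\le n/2$ and $C,Q$ are nondecreasing, recursion increases the total by only a constant factor. □

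*Proof of Theorem 3.4.* An index of length $m$ divides $[0,1]$ into $2^{\lceil\log m\rceil}$ equal cells and answers a query by scanning its cell. Charge $mC(m)$ for construction. Charge $1+\gamma$ for a query, where $\gamma$ is the number of entries in its cell. For a fixed sample and an independent query, $\mathbb E\gamma\le1$. This proves part 1.

For part 2, use the exposure process of Appendix A.2. Consider the first moment of phase 1, if any, at which $x$ has at least $\lceil\log m\rceil$ exposed bits. Let $\gamma'\le\gamma$ count the keys of $S$ whose exposed prefixes then extend that of $x$. Phase 1 exposes at most $\sum_{r\ge1}\gamma'2^{-(r-1)}=2\gamma'$ further bits in conditional expectation. Phase 2 adds at most four. So for any query or comparison, the expected number of bits exposed beyond position $\lceil\log m\rceil$ is at most six times its expected charge.

Write $\mathbb ET=\tau n$, with $1/2\le\tau<\infty$, and put $M=2\tau(m_0+1)$. With probability at least $1/2$ we have $T\le2\tau n$. On this event every index has length at most $M$. Indeed, $m>m_0$ implies $C(m)>n_1$ by (1), and hence $m<2\tau n/n_1=M$.

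The final prefixes have average length at least $\log n$, by Kraft's inequality and convexity. Count the bits beyond position $\lceil\log M\rceil$ exposed by operations with $m\le M$. The two estimates give

$$6\tau n\ge\frac n2\big(\log n-\lceil\log M\rceil\big)\ge\frac n2\big(\log n_1-\log(2\tau)-1\big).$$

Thus $\log n_1\le16\tau$. Finally, either $n_1\ge\sqrt n/2$ or $m_0\ge\sqrt n$. In the second case, (1) gives $n_1\ge C(\sqrt n)/2$. Together with $\tau\ge1/2$, this proves part 2. □

### A.4 Proof of Theorem 3.5

*Proof of part 1.* Sort a subproblem of size $s\le2^{40}$ with MergeSort. For larger $s$, let $b=\lceil s^{3/4}\rceil$ and let $k$ attain the minimum in $P(\sqrt s)$.

Scan the keys while maintaining sorted splitters, their point and range buckets, and a uniform tree with parameter $k$ on the splitters. Initially there is one empty range bucket. When a range bucket reaches $2b$ keys, find its median in linear time (Blum et al., 1973). Make the median a splitter, partition the bucket three ways, and rebuild the tree. After the scan, recurse on the range buckets and concatenate.

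A new range bucket has at most $b$ keys, so it receives at least $b$ more before it splits. There are thus at most $s/b\le s^{1/4}$ splits, and partitioning costs $O(s)$ in total. Since $C(k)\le B(k)\le\sqrt s$, Lemma A.1 bounds all rebuilding by $O(s^{1/4}\cdot s^{1/4}\cdot\sqrt s)=O(s)$.

Both $k$ and the number of splitters are at most $\sqrt s$. A query therefore costs $O(P(\sqrt s)\log s)$. Also $P(\sqrt s)\log s\ge1$. The cost per key in this subproblem is thus at most a constant times

$$P(\sqrt s)\log s\le10\int_{0.4\log s}^{0.5\log s}P(2^t)\,dt.$$

Recursive subproblems have size less than $2b\le s^{4/5}$. The intervals of integration for the successive subproblems containing one key therefore do not overlap. Each key pays $O(1+G(n))=O(G(n))$. □

**The Adversary.** For part 2, consider the infinite tree in which every node has children numbered $1,2,\dots$ from left to right. All keys start at the root and move only downward. Two keys are *separated* if neither lies in the subtree of the other's node. A total order is *compatible* if it orders every separated pair from left to right.

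The adversary keeps every answer correct for all compatible orders. An unseparated pair can be ordered either way: send its keys to two different children of the deeper node, and then move keys down until all are separated. Hence the keys of every constructed index are pairwise separated, as are all keys at termination.

Suppose $x$, located at $v$, is queried against $S$. If $x\in S$, or if $x$ is separated from all of $S$, nothing moves. Otherwise exactly one of the following rules applies.

1. If some $y\in S$ is at $v$, move $x$ to child 1 and $y$ to child 2 of $v$.
2. If some $y\in S$ is at a proper ancestor $u$ of $v$, move $y$ to child 1 or 2 of $u$, choosing one whose subtree does not contain $v$.
3. Otherwise move $x$ to the first child of $v$ whose subtree contains no key of $S$.

Since $S$ is pairwise separated, $x$ is now separated from all of it, and the answer is determined. Every finite part of this interaction is a run on an actual input. We may therefore assume that it terminates, with cost $T$.

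A move to child $j$ has *label* $j$. Put $\kappa_j=\max\{1,j-1\}$. A label $j\ge3$ arises only from rule 3, with an index of length at least $j-1$. A query causes at most two moves. We can therefore charge $Q(\kappa_j)/2$ to each move with label $j$, and these charges sum to at most $T$.

Give each key the weight $1+\sum C(m)$, where the sum is over the constructed indexes containing it and $m$ is the length of each. Let $N_v$ and $W_v$ be the number and total weight of the keys that end in the subtree of $v$. Put $\lambda=1+T/n$. There are at most $2T$ moves, so

$$W_{\mathrm{root}}\le\lambda n,\qquad\sum_vN_v\le n+2T\le2\lambda n.\tag{3}$$

**Lemma A.4.** *Every move from $v$ with label $j$ satisfies $B(\kappa_j)\le W_v$. At most $4\sqrt{W_v}$ different labels occur on moves from $v$.*

*Proof.* Assume that some move leaves $v$. Then $W_v\ge1$, which proves the first claim for $j\le2$.

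For each occurring label $j\ge3$, choose an index that caused it. At that time the index had keys in the subtrees of children $1,\dots,j-1$. It therefore contributes at least $(j-1)C(j-1)=B(j-1)$ to $W_v$. This proves the first claim.

The chosen index had no key in the subtree of child $j$, at $v$, or at an ancestor of $v$. None of its keys can later enter that subtree. Thus $j$ is the first child missed by the *final* positions of its keys, and different labels have different chosen indexes.

If $K$ labels $j\ge3$ occur, adding their contributions gives $W_v\ge\sum_j(j-1)\ge K^2/2$. The total number of labels is at most $2+\sqrt{2W_v}\le4\sqrt{W_v}$. □

For a key with path $v_0,\dots,v_D$ and labels $j_1,\dots,j_D$, define

$$\Lambda_i=\prod_{r=i+1}^{D}(j_r+1)^2\qquad(0\le i\le D).$$

This measures the part of the path that remains after move $i$. The next lemma says that, for many keys, this remainder is large whenever the node just left has large weight.

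**Lemma A.5.** *At least $n/4$ keys satisfy $W_{v_{i-1}}\le2^{22}\lambda^7\Lambda_i^4$ for all $1\le i\le D$.*

*Proof.* Call $v$ *heavy* if $W_v>4\lambda N_v$. The topmost heavy nodes have disjoint subtrees. By (3), at most $n/4$ keys pass through a heavy node.

Let $\theta=2^{20}\lambda^6$. Call a key *exceptional at* $v=v_{i-1}$ if $v$ is not heavy, $N_v>\theta$, and $\Lambda_i<N_v^{1/4}$.

The remaining label sequences of the keys entering one child of $v$ are distinct and prefix-free. Since $\sum_{j\ge1}(j+1)^{-2}<1$, Kraft's inequality gives $\sum1/\Lambda_i\le1$ over these keys. Each child therefore receives at most $N_v^{1/4}$ keys that are exceptional at $v$. By Lemma A.4, the number of keys exceptional at $v$ is at most

$$4\sqrt{4\lambda N_v}\cdot N_v^{1/4}\le8\sqrt\lambda\,\theta^{-1/4}N_v=\frac{N_v}{4\lambda}.$$

Summing over $v$ and using (3), at most $n/2$ keys are exceptional anywhere.

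At least $n/4$ keys remain. At every step of their paths, $N_{v_{i-1}}\le\max\{\theta,\Lambda_i^4\}\le\theta\Lambda_i^4$ and $W_{v_{i-1}}\le4\lambda N_{v_{i-1}}$. These two inequalities give the claim. □

*Proof of part 2.* Fix a key given by Lemma A.5. Since $n\ge2$, it has $D\ge1$. Set $t_i=\log(2^{22}\lambda^7\Lambda_i^4)$. Then

$$t_{i-1}-t_i=8\log(j_i+1),\qquad t_D=22+7\log\lambda,\qquad t_0\ge t_1\ge\log W_{\mathrm{root}}\ge\log n.$$

Lemmas A.4 and A.5 give $B(\kappa_{j_i})\le2^{t_i}$. Also $(\kappa_j+1)^2\ge j+1$ for all $j$. By the definition and monotonicity of $P$, the charge of move $i$ is

$$\frac{Q(\kappa_{j_i})}2\ge\frac{P(2^{t_i})\log(j_i+1)}4\ge\frac1{32}\int_{t_i}^{t_{i-1}}P(2^t)\,dt.$$

Since $P\le1$, the key is charged at least $(G(n)-t_D)/32$ in total. There are at least $n/4$ such keys. With $\tau=T/n\ge1/2$, we conclude that

$$G(n)\le128\tau+22+7\log(1+\tau)\le200\tau.\qquad\square$$
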